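\documentclass[11pt, reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsfonts, amsmath, amssymb, amsthm, mathrsfs}
\usepackage{hyperref}
\hypersetup{colorlinks=true, linkcolor=black, citecolor=black}

\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hone}{\mathcal{H}^1}
\newcommand{\Sl}{\mathcal{S}_{\ell}}
\newcommand{\J}{\mathscr{J}}
\newcommand{\Bary}{\mathcal{B}}
\newcommand{\id}{\mathrm{id}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\title[Average distance minimizers have atoms]{A short proof that average distance minimizers have atoms}
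\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An average distance minimizer is a compact, connected set of length at most $\ell$ that lies as close as possible, on average, to a given probability measure on $\R^d$. O'Brien recently proved, in every dimension, that such a minimizer has an atom, that is, a point onto which positive mass projects. This was the missing step in the topological description of minimizers conjectured by Buttazzo, Oudet, and Stepanov. We give a short proof of this theorem by corrugating the minimizer. The cost is only ever expanded to first order, so the proof applies to $C^1$ costs, including $t^p$ for every $p \geq 1$.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

This paper concerns the \textit{(hard-constraint) average distance problem} of Buttazzo, Oudet, and Stepanov \cite{BOS}. Its data are a dimension $d \geq 2$, a Borel probability measure $\mu$ on $\R^d$ with compact support, a cost $\phi : [0,\infty) \to \R$ with $\phi(0) = 0$, and a budget $\ell > 0$. A \textit{minimizer} is a set at which
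\[
\J(\Sigma) := \int_{\R^d} \phi(\dist(x,\Sigma))\, d\mu(x)
\]
attains its least value on
\[
\Sl := \{\Sigma \subseteq \R^d \mid \Sigma \text{ is nonempty, compact, connected, and } \Hone(\Sigma) \leq \ell\}.
\]
A point $\sigma \in \Sigma$ is an \textit{atom of} $\Sigma$ if
\[
\mu(\{x \in \R^d \mid \dist(x,\Sigma) = |x - \sigma|\}) > 0.
\]

\subsection{Motivation and history}

An atom allows $\epsilon$ of extra length to be exchanged for a decrease of order $\epsilon$ in $\J$, and this exchange forces a minimizer to be a finite tree with only triple junctions. Buttazzo and Stepanov \cite{BS} proved that atoms exist in the plane, for $\phi(t) = t$ and absolutely continuous $\mu$. In higher dimensions, Paolini and Stepanov \cite{PS} excluded loops, and Stepanov \cite{St} obtained the rest of the description for minimizers that have an atom. Whether they always do was listed as an open problem in Lemenant's survey \cite{Le}.

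The solution came from the theory of principal curves. Delattre and Fischer \cite[Lemma 3.2]{DF} showed that a length-constrained principal curve with positive cost is not self-consistent, by shrinking the curve and attaching a small cross to it. O'Brien, Kobayashi, and Kim \cite{OKK} transferred this argument to the average distance problem by means of the \textit{barycentre field} of Kobayashi, Hayase, and Kim \cite{KHK}, which represents the first variation of $\J$. They showed that the field is nontrivial, and deduced that there is an atom, for $\phi(t) = t^p$ with $p = 2$ or $p > \frac12(3 + \sqrt5)$.

O'Brien \cite[Theorem 1.6]{OB} then treated a general class of $C^{1,1}_{\mathrm{loc}}$ costs, which contains $\phi(t) = t$. That proof removes a neighbourhood of one noncut point and attaches a cross at another. In the absence of an atom, a cross of length $\epsilon$ gains only $o(\epsilon)$, so the errors have to be estimated beyond first order. The proof therefore needs a second-order estimate for $\J$ \cite[Section 2.5]{OB} and a refined estimate for the cross \cite[Lemma 4.4]{OB}. It also needs a lower bound for the mass near a noncut point \cite[Proposition 3.2]{OB}, which rests on \cite[Lemma 6.1]{BS} and \cite[Lemma 3.6]{PS}, and a comparison of the masses near the two points.

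\subsection{Main results and outline}

Let $D := \diam \supp \mu$. As in \cite{OB}, we use Paolini and Stepanov's condition: for each $c > 0$ there is $\lambda > 0$ with
\begin{equation}\label{eq:alpha2}\tag{$\alpha_2$}
|\phi(s) - \phi(t)| \geq \lambda |s - t| \qquad \text{for all } s, t \in [c, D].
\end{equation}

\begin{theorem}[Minimizers have atoms]\label{thm:main}
Let $\phi \in C^1([0,\infty))$ be strictly increasing and satisfy \eqref{eq:alpha2}. Then every minimizer $\Sigma \in \Sl$ with $\mu(\Sigma) = 0$ has an atom. In particular, if $\mu(B_\epsilon(x)) = o(\epsilon)$ for each $x \in \R^d$, then every minimizer has an atom.
\end{theorem}

The last assertion, for $\phi \in C^{1,1}_{\mathrm{loc}}([0,\infty))$, is the main theorem of \cite{OB}. Theorem \ref{thm:main} also covers $\phi(t) = t^p$ with $1 < p < 2$, which that theorem leaves out. The topological description \cite[Theorem 1.7]{OB} follows from it in the same way as in \cite{OB}; see Corollary \ref{cor:topology}.

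We keep the two-step plan of \cite{OKK}. Section \ref{sec:barycentre} recalls the barycentre field and proves the only estimate on $\J$ that we need. Section \ref{sec:mass} shows that a nontrivial barycentre field produces an atom. This step is known, and we include a short proof that avoids noncut points.

The new argument is in Section \ref{sec:nontrivial}, where a corrugation of the whole minimizer replaces the cross. If the barycentre field is trivial, a convexity argument shows that $\Sigma$ is flat as seen from a typical point $x$: moving a distance $h$ along $\Sigma$ from the point closest to $x$ increases the distance to $x$ by only $O(h^2)$. We make $\Sigma$ oscillate with wavelength of order $h$ and amplitude $sh^2$, where $s$ is large. Most points then see a crest that is closer than $\Sigma$ was, by order $sh^2$. The added length is $O(s^2h^2)$, and a homothety removes it at a cost of $o(h^2)$, because the first variation vanishes. For fixed $s$ the gain is linear in the length used, which is why no higher-order estimate is needed.

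Recovering length by a homothety is the idea of Delattre and Fischer \cite{DF}. The corrugation is related to a theorem of Duchamp and Stuetzle \cite{DS}, who showed from the second variation that smooth self-consistent plane curves are saddle points for the quadratic cost. We do not use their result, and we assume no regularity of $\Sigma$.

\subsection{Notation}\label{sec:notation}

Throughout, $\phi \in C^1([0,\infty))$ is nondecreasing and $\Sigma \in \Sl$ is a minimizer. If $\Sigma$ is a single point, that point is an atom, so we assume $\diam \Sigma > 0$. Write $r(x) := \dist(x,\Sigma)$, and fix a Borel map $\pi : \R^d \to \Sigma$ with $|x - \pi(x)| = r(x)$; for instance, let $\pi(x)$ be the lexicographically least closest point. Set
\[
u(x) := \frac{x - \pi(x)}{r(x)} \quad (x \notin \Sigma), \qquad \nu := \pi_{\#}\mu, \qquad d\gamma := \phi'(r)\, d\mu,
\]
and let $u := 0$ on $\Sigma$. Until Section \ref{sec:atoms} we assume that
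\begin{equation}\label{eq:standing}
\gamma(\Sigma) = 0 < \gamma(\R^d).
\end{equation}
There we check \eqref{eq:standing} under the hypotheses of Theorem \ref{thm:main}.

\section{The barycentre field}\label{sec:barycentre}

In this section we list the standard facts that we use, define the barycentre field, and state optimality as a first-order inequality.

\subsection{Preliminary results}

We need three classical facts about sets of finite length. None of them involves the optimality of $\Sigma$.
\begin{enumerate}
\item[(F1)] \textit{Parametrization} \cite[Theorem 4.4]{AO}. The set $\Sigma$ is the image of a Lipschitz path $c : [0,1] \to \R^d$. In particular, it is rectifiable, and has a unit approximate tangent $\tau$ at $\Hone$-a.e.\ point.
\item[(F2)] \textit{Area formula} \cite[Theorems 2.90 and 2.91]{AFP}. If $F : \R^d \to \R^d$ is Lipschitz, then the directional derivative $\partial_\tau F$ exists $\Hone$-a.e.\ on $\Sigma$, and $\Hone(F(\Sigma)) \leq \int_\Sigma |\partial_\tau F|\, d\Hone$.
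\item[(F3)] \textit{Density theorem} \cite[Theorem 2.56]{AFP}. If $E$ is a Borel set with $\Hone(E) < \infty$, and $\mu(B_\epsilon(x)) = o(\epsilon)$ for each $x \in E$, then $\mu(E) = 0$.
\end{enumerate}

Let $\{\lambda_\sigma\}_{\sigma \in \Sigma}$ be the disintegration of $\mu$ by $\pi$, and put $d\gamma_\sigma := \phi'(r)\, d\lambda_\sigma$. Thus $\gamma = \int_\Sigma \gamma_\sigma\, d\nu(\sigma)$. By \eqref{eq:standing}, $\gamma_\sigma$ is concentrated on $\pi^{-1}\{\sigma\} \setminus \Sigma$ for $\nu$-a.e.\ $\sigma$.

\begin{definition}[Barycentre field, \cite{KHK, OB}]
The \textit{barycentre field} is
\[
\Bary(\sigma) := \int u\, d\gamma_\sigma.
\]
It is \textit{trivial} if it vanishes $\nu$-a.e.
\end{definition}

For every continuous $\xi : \Sigma \to \R^d$ we then have
\begin{equation}\label{eq:pairing}
\int_{\R^d} u(x) \cdot \xi(\pi(x))\, d\gamma(x) = \int_\Sigma \xi \cdot \Bary\, d\nu.
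\end{equation}

\subsection{A first-order optimality condition}

Let $\epsilon_n \to 0^+$. The Euclidean norm is $C^1$ away from the origin. So, for fixed $x \notin \Sigma$, any points $y_n \to \pi(x)$, and any bounded sequence of vectors $w_n$,
\begin{equation}\label{eq:norm}
|x - (y_n + \epsilon_n w_n)| = |x - y_n| - \epsilon_n\, u(x) \cdot w_n + o(\epsilon_n).
\end{equation}
The next lemma, which plays the role of \cite[Proposition 2.6]{OB}, lets us integrate estimates of this kind. The error term need not be uniform in $x$.

\begin{lemma}[First-order optimality]\label{lem:firstorder}
Let $\Sigma_n \in \Sl$ be at Hausdorff distance $O(\epsilon_n)$ from $\Sigma$. Suppose that $g$ is a bounded Borel function such that
\[
\dist(x,\Sigma_n) \leq r(x) + \epsilon_n g(x) + o(\epsilon_n) \qquad \text{for $\gamma$-a.e.\ } x.
\]
Then $\int g\, d\gamma \geq 0$.
\end{lemma}

\begin{proof}
The functions $q_n := (\dist(\cdot,\Sigma_n) - r)/\epsilon_n$ are uniformly bounded, and $\limsup_n q_n \leq g$ holds $\gamma$-a.e. Since $\Sigma$ is a minimizer, $r$ is bounded on $\supp \mu$, and $\phi'$ is uniformly continuous on bounded intervals,
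\[
0 \leq \frac{\J(\Sigma_n) - \J(\Sigma)}{\epsilon_n} = \int q_n\, d\gamma + o(1).
\]
Fatou's lemma gives $0 \leq \limsup_n \int q_n\, d\gamma \leq \int g\, d\gamma$.
\end{proof}

\section{Bounding the mass of the last point of a path}\label{sec:mass}

We now remove a small piece of $\Sigma$ and spend its length on a Lipschitz deformation. This is the competitor of \cite[Theorem 3.3]{OB} and \cite{OKK}, and the idea goes back to \cite[Proposition 7.1]{BS}. Our only change is in the choice of the piece: we trace $\Sigma$ by a path and stop just before the end.

\begin{proposition}[A nontrivial barycentre field gives an atom]\label{prop:mass}
There is a point $\sigma^* \in \Sigma$ such that, for every $1$-Lipschitz $\xi : \Sigma \to \R^d$,
\begin{equation}\label{eq:mass}
\int_\Sigma \xi \cdot \Bary\, d\nu \leq \ell\, \gamma(\pi^{-1}\{\sigma^*\}).
\end{equation}
In particular, if $\Bary$ is nontrivial, then $\sigma^*$ is an atom of $\Sigma$.
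\end{proposition}

\begin{proof}
Take the path $c$ from (F1). Let $T$ be the least time with $c([0,T]) = \Sigma$; it exists by compactness, and $T > 0$ since $\diam \Sigma > 0$. Choose $t_n \in (0,T)$ increasing to $T$, and set
\[
\sigma^* := c(T), \qquad A_n := c([0,t_n]), \qquad \epsilon_n := \max_{y \in \Sigma} \dist(y, A_n).
\]
Then $\epsilon_n > 0$, $\epsilon_n \to 0$, and each point of $\Sigma \setminus \{\sigma^*\}$ lies in $A_n$ for all large $n$. As $\Sigma$ is connected, the $1$-Lipschitz function $\dist(\cdot,A_n)$ maps $\Sigma \setminus A_n$ onto $(0,\epsilon_n]$. Hence $\Hone(A_n) \leq \ell - \epsilon_n$, and the compact, connected set
\[
\Sigma_n := \Big(\id + \frac{\epsilon_n}{\ell}\, \xi\Big)(A_n)
\]
has length at most $(1 + \epsilon_n/\ell)(\ell - \epsilon_n) \leq \ell$. Its Hausdorff distance from $\Sigma$ is $O(\epsilon_n)$.

Let $\chi$ be the indicator function of $\pi^{-1}\{\sigma^*\}$. Fix $x \notin \Sigma$, and let $y_n$ be a point of $A_n$ closest to $\pi(x)$. For large $n$ we have $|y_n - \pi(x)| \leq \epsilon_n \chi(x)$, so \eqref{eq:norm} gives
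\[
\dist(x,\Sigma_n) \leq r(x) + \epsilon_n \Big(\chi(x) - \frac{1}{\ell}\, u(x) \cdot \xi(\pi(x))\Big) + o(\epsilon_n).
\]
Lemma \ref{lem:firstorder} and \eqref{eq:pairing} now yield \eqref{eq:mass}.

If $\sigma^*$ is not an atom, the right side of \eqref{eq:mass} is zero. By scaling and changing sign, $\int \xi \cdot \Bary\, d\nu = 0$ for all Lipschitz $\xi$. These are dense in $C(\Sigma;\R^d)$, so $\Bary$ is trivial.
\end{proof}

\section{Barycentre nontriviality and existence of atoms}\label{sec:nontrivial}

It remains to prove that $\Bary$ is nontrivial. In Section \ref{sec:flat} we show that a trivial barycentre field makes $\Sigma$ flat, and in Section \ref{sec:corrugation} we show that $\Sigma$ can then be improved by corrugation.

\subsection{Flatness from a trivial barycentre field}\label{sec:flat}

To measure how fast $\Sigma$ bends away from a point $x$, define
\[
K(x) := \sup_{y \in \Sigma \setminus \{\pi(x)\}} \frac{|x - y| - r(x)}{|y - \pi(x)|^2} \in [0,\infty].
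\]
This function is Borel, because the supremum may be restricted to a countable dense subset of $\Sigma$. Each point $x \notin \Sigma$ prevents $\Sigma$ from bending towards it faster than quadratically. When $\Bary$ is trivial, the directions of these constraints balance, and so $\Sigma$ cannot bend away faster than quadratically either. The proof is the standard argument that the mean of a measure carried by a convex set lies in the relative interior of a face that carries the measure.

\begin{lemma}[Flatness]\label{lem:flat}
If $\Bary$ is trivial, then $K < \infty$ holds $\gamma$-a.e.
\end{lemma}

\begin{proof}
Fix $\sigma$ such that $\Bary(\sigma) = 0$ and $\gamma_\sigma$ is concentrated on $\pi^{-1}\{\sigma\} \setminus \Sigma$. It suffices to show that $K < \infty$ holds $\gamma_\sigma$-a.e. Consider the convex cone of proximal normals at $\sigma$,
\[
N := \Big\{w \in \R^d \;\Big|\; \sup_{y \in \Sigma \setminus \{\sigma\}} \frac{w \cdot (y - \sigma)}{|y - \sigma|^2} < \infty\Big\}.
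\]
For $x \in \pi^{-1}\{\sigma\} \setminus \Sigma$ and $y \in \Sigma$,
\[
0 \leq |x - y| - r(x) \leq \frac{|x - y|^2 - r(x)^2}{2r(x)} = \frac{|y - \sigma|^2}{2r(x)} - u(x) \cdot (y - \sigma).
\]
This shows that $u(x) \in N$, and also that $K(x) < \infty$ whenever $-u(x) \in N$.

Let $V$ be a linear subspace of least dimension that contains $u(x)$ for $\gamma_\sigma$-a.e.\ $x$. Suppose that $V \not\subseteq N$. Then the origin is not an interior point, in $V$, of the convex cone $N \cap V$. By the supporting hyperplane theorem, there is a nonzero $e \in V$ with $e \cdot w \geq 0$ for all $w \in N \cap V$. Thus $e \cdot u \geq 0$ holds $\gamma_\sigma$-a.e., while $\int e \cdot u\, d\gamma_\sigma = e \cdot \Bary(\sigma) = 0$. So $u \in V \cap e^\perp$ holds $\gamma_\sigma$-a.e., contrary to the choice of $V$. Therefore $V \subseteq N$, and $-u(x) \in N$ for $\gamma_\sigma$-a.e.\ $x$.
\end{proof}

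\subsection{Corrugation of minimizers}\label{sec:corrugation}

We first construct the oscillation. A choice of sign takes care of the first-order change in length, so the direction of oscillation need not be normal to $\Sigma$.

\begin{lemma}[Corrugation]\label{lem:corrugation}
Let $v \in \R^d$ and $0 < h < \frac14 \diam \Sigma$. There is a Lipschitz function $f_h : \R^d \to [-1,1]$ such that
\begin{enumerate}
\item[(i)] for each $\sigma \in \Sigma$, $f_h$ takes both values $1$ and $-1$ on $\Sigma \cap B_{6h}(\sigma)$, and
\item[(ii)] $\Hone\big((\id + h^2 f_h v)(\Sigma)\big) \leq (1 + h^2|v|^2)\, \ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z$ be a maximal subset of $\Sigma$ whose points are at mutual distances at least $4h$, and let
\[
f(y) := \min\{h^{-1}\dist(y,Z) - 1,\ 1\}.
\]
Given $\sigma \in \Sigma$, there is $z \in Z$ with $|z - \sigma| < 4h$, and $f(z) = -1$. Since $\Sigma$ is connected and $\diam \Sigma > 4h$, there is $z' \in \Sigma$ with $|z' - z| = 2h$. Then $\dist(z',Z) = 2h$, so $f(z') = 1$. Thus both $f$ and $-f$ satisfy (i).

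The map $\zeta := h^2 f v$ is $h|v|$-Lipschitz. The inequality $a \leq \frac12(1 + a^2)$ gives $|\tau + w| + |\tau - w| \leq 2 + |w|^2$ whenever $|\tau| = 1$. So, by (F2),
\begin{align*}
\Hone\big((\id + \zeta)(\Sigma)\big) + \Hone\big((\id - \zeta)(\Sigma)\big) &\leq \int_\Sigma \big(|\tau + \partial_\tau \zeta| + |\tau - \partial_\tau \zeta|\big)\, d\Hone \\
&\leq (2 + h^2|v|^2)\, \ell.
\end{align*}
Hence at least one of $f$ and $-f$ satisfies (ii).
\end{proof}

\begin{theorem}[Barycentre nontriviality]\label{thm:nontrivial}
The barycentre field of a minimizer satisfying the assumptions of Section \ref{sec:notation} is nontrivial.
\end{theorem}

\begin{proof}
Suppose that $\Bary$ is trivial. Fix $v \in \R^d$, and let $h \to 0^+$ along a sequence. With $f_h$ as in Lemma \ref{lem:corrugation}, define
\begin{align*}
F_h(y) &:= (1 - h^2|v|^2)\big(y + h^2 f_h(y)\, v\big) \\
&\phantom{:}= y + h^2\big(f_h(y)\, v - |v|^2 y\big) + O(h^4).
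\end{align*}
By Lemma \ref{lem:corrugation}(ii), the set $\Sigma_h := F_h(\Sigma)$ belongs to $\Sl$ for small $h$. Its Hausdorff distance from $\Sigma$ is $O(h^2)$.

Fix $x \notin \Sigma$ with $K(x) < \infty$; by \eqref{eq:standing} and Lemma \ref{lem:flat}, this covers $\gamma$-a.e.\ $x$. For any points $y_h \in \Sigma \cap B_{6h}(\pi(x))$, the expansion \eqref{eq:norm} of $|x - F_h(y_h)|$ gives
\[
\dist(x,\Sigma_h) \leq \Big[|x - y_h| - h^2 f_h(y_h)\, u(x) \cdot v\Big] + h^2|v|^2\, u(x) \cdot \pi(x) + o(h^2).
\]
We use two choices of $y_h$. If $y_h = \pi(x)$, the bracket is at most $r(x) + h^2|v|$. By Lemma \ref{lem:corrugation}(i), we may instead choose $y_h$ with $f_h(y_h)\, u(x) \cdot v = |u(x) \cdot v|$. By the definition of $K$, the bracket is then at most
\[
r(x) + h^2\big(36K(x) - |u(x) \cdot v|\big).
\]
So Lemma \ref{lem:firstorder} applies, with $h^2$ in place of $\epsilon_n$, to the bounded function
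\[
g := \min\big\{|v|,\ 36K - |u \cdot v|\big\} + |v|^2\, u \cdot \pi.
\]
Since $\Bary$ is trivial, \eqref{eq:pairing} with $\xi = \id$ gives $\int u \cdot \pi\, d\gamma = 0$. We conclude that
\[
\int \min\big\{|v|,\ 36K - |u \cdot v|\big\}\, d\gamma \geq 0 \qquad \text{for every } v \in \R^d.
\]

Take $v = s e_i$, where $e_i$ is a standard basis vector, divide by $s$, and let $s \to \infty$. The integrands lie in $[-1,1]$, and $K$ is finite $\gamma$-a.e., so dominated convergence gives
\[
0 \leq \lim_{s \to \infty} \int \min\Big\{1,\ \frac{36K}{s} - |u \cdot e_i|\Big\}\, d\gamma = -\int |u \cdot e_i|\, d\gamma.
\]
As this holds for $i = 1, \dots, d$, we have $u = 0$ $\gamma$-a.e. But $|u| = 1$ off $\Sigma$, and $\gamma(\R^d \setminus \Sigma) > 0$ by \eqref{eq:standing}. This is a contradiction.
\end{proof}

\subsection{Existence of atoms}\label{sec:atoms}

We can now prove the main theorem.

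\begin{proof}[Proof of Theorem \ref{thm:main}]
By (F3), the second assertion follows from the first. So let $\Sigma$ be a minimizer with $\mu(\Sigma) = 0$. As noted in Section \ref{sec:notation}, we may assume $\diam \Sigma > 0$.

We check \eqref{eq:standing}. Clearly $\gamma(\Sigma) = 0$. If $r > D$ held $\mu$-a.e., then for any $x_0 \in \supp \mu$ we would have $\J(\Sigma) > \phi(D) \geq \J(\{x_0\})$, contrary to minimality. Hence $\mu(\{0 < r \leq D\}) > 0$. By \eqref{eq:alpha2}, $\phi' > 0$ on $(0,D]$, and so $\gamma(\R^d) > 0$.

Theorem \ref{thm:nontrivial} now shows that $\Bary$ is nontrivial, and Proposition \ref{prop:mass} provides an atom.
\end{proof}

\begin{remark}
The hypotheses on $\mu$ were used only to obtain \eqref{eq:standing}. If $\phi(t) = t^p$ with $p > 1$, then $\phi'(0) = 0$, and \eqref{eq:standing} just says that $\J(\Sigma) > 0$. For these costs, every minimizer with $\J(\Sigma) > 0$ therefore has an atom, for an arbitrary compactly supported $\mu$.
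\end{remark}

\subsection{Topological description of minimizers}

Finally, we record the consequence for the shape of minimizers. The deduction, and the terminology, are those of \cite[Section 4.3]{OB}.

\begin{corollary}[Complete topological description, {\cite[Theorem 1.7]{OB}}]\label{cor:topology}
Let $\phi \in C^{1,1}_{\mathrm{loc}}([0,\infty))$ be strictly increasing and satisfy \eqref{eq:alpha2}, and let $\mu(B_\epsilon(x)) = o(\epsilon)$ for each $x \in \R^d$. Then, for every minimizer $\Sigma \in \Sl$,
\begin{enumerate}
\item no subset of $\Sigma$ is homeomorphic to a circle, and all noncut points of $\Sigma$ are endpoints,
\item $\Sigma$ has finitely many endpoints, and
\item $\Sigma$ has finitely many branching points, and each has order three.
\end{enumerate}
\end{corollary}

\begin{proof}
Under these hypotheses, (1) holds for every minimizer by Paolini and Stepanov \cite[Theorem 5.6]{PS}. By Stepanov \cite[Theorem 5.5]{St}, in the form applied in \cite[Theorem 4.11]{OB}, (2) and (3) hold for every minimizer that has an atom. Theorem \ref{thm:main} supplies the atom.
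\end{proof}

\begin{thebibliography}{99}

\bibitem{AO} G. Alberti and M. Ottolini, \textit{On the structure of continua with finite length and Go{\l}\k{a}b's semicontinuity theorem}, Nonlinear Anal. \textbf{153} (2017), 35--55.

\bibitem{AFP} L. Ambrosio, N. Fusco, and D. Pallara, \textit{Functions of bounded variation and free discontinuity problems}, Oxford University Press, 2000.

\bibitem{BOS} G. Buttazzo, E. Oudet, and E. Stepanov, \textit{Optimal transportation problems with free Dirichlet regions}, Variational methods for discontinuous structures, Birkh\"auser, 2002, 41--65.

\bibitem{BS} G. Buttazzo and E. Stepanov, \textit{Optimal transportation networks as free Dirichlet regions for the Monge--Kantorovich problem}, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) \textbf{2} (2003), 631--678.

\bibitem{DF} S. Delattre and A. Fischer, \textit{On principal curves with a length constraint}, Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{56} (2020); arXiv:1707.01326.

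\bibitem{DS} T. Duchamp and W. Stuetzle, \textit{Extremal properties of principal curves in the plane}, Ann. Statist. \textbf{24} (1996), 1511--1520.

\bibitem{KHK} F. Kobayashi, J. Hayase, and Y.-H. Kim, \textit{Monge--Kantorovich fitting with Sobolev budgets}, preprint, 2024.

\bibitem{Le} A. Lemenant, \textit{A presentation of the average distance minimizing problem}, J. Math. Sci. (N.Y.) \textbf{181} (2012), 820--836.

\bibitem{OB} L. D. O'Brien, \textit{On the structure of optimal free Dirichlet regions in mass transportation problems}, arXiv:2606.30826, 2026.

\bibitem{OKK} L. O'Brien, F. Kobayashi, and Y.-H. Kim, \textit{Structure of average distance minimizers in general dimensions}, arXiv:2503.23256, 2025.

\bibitem{PS} E. Paolini and E. Stepanov, \textit{Qualitative properties of maximum distance minimizers and average distance minimizers in $\R^n$}, J. Math. Sci. (N.Y.) \textbf{122} (2004), 3290--3309.

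\bibitem{St} E. Stepanov, \textit{Partial geometric regularity of some optimal connected transportation networks}, J. Math. Sci. (N.Y.) \textbf{132} (2006), 522--552.

\end{thebibliography}

\end{document}
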